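# The Exact Minimax Sample Size for Nonparametric Linkage-Based Clustering of Data Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to divide $M$ i.i.d. data sequences with unknown distributions into their $K$ clusters. Distances are measured by the maximum mean discrepancy (MMD) of a kernel with values in $[0,G]$. Singh, Rajagopalan and Bhashyam proved that single linkage (SLINK) is exponentially consistent whenever the gap $\Delta=d_H-d_I$ is positive. Here $d_H$ is the distance between the closest clusters and $d_I$ is the longest link needed inside a cluster. Their bound has exponent $\Delta^2/(64G)$ and a prefactor exponential in $M$. We first raise the exponent to $\Delta^2/(6G)$ and show that SLINK succeeds with $(6+4\sqrt2+o(1))G\ln M/\Delta^2$ samples per sequence. Our main result is a polynomial-time linkage algorithm, SLINK-CERT, that lowers the constant $6+4\sqrt2\approx11.66$ to any number above $8$ for small gaps. This holds for every kernel with values in $[0,G]$ and every cluster geometry. We then prove matching lower bounds for a class of kernels that includes the Gaussian kernel. With many closely spaced clusters, $8$ is the exact minimax constant and $6+4\sqrt2$ is the exact constant of SLINK. Thus SLINK is not minimax optimal.

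## I. Introduction

We observe $n$ samples from each of $M$ data sequences. Every sequence is i.i.d. with an unknown distribution, and the task is to group sequences whose distributions are close. No parametric model is assumed. The question addressed here is how large $n$ must be for the whole partition to be recovered.

Exponential consistency was established for $k$-medoids clustering in [2], for linkage-based clustering in [3], and for sequential $k$-medoids clustering in [4]. These results require every cluster diameter to be below the minimum inter-cluster distance $d_H$. Singh, Rajagopalan and Bhashyam [1] showed that SLINK needs only $d_I<d_H$, a condition that allows long, chain-like clusters. With $\Delta=d_H-d_I$, their Theorem 1 and Remark 1 give, for large $n$,

$$P_e\le 4\max\{K2^M,M^2\}\exp\left(-\frac{n\Delta^2}{64G}\right).\tag{1}$$

They observe that this exponent is loose and ask for lower bounds.

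Later work treats sequential spectral clustering [5] and single-linkage clustering of parametric bandit arms as the error probability tends to zero [6]. Thuot et al. [7] study kernel clustering with bandit feedback when each cluster consists of one distribution. Their bound adapts to the variances and is of order $\ln M$ samples per sequence, but its constant is not sharp. Li et al. [8] give upper and lower bounds for nonparametric classification with exponentially many hypotheses. Sharp thresholds for exact recovery are known for Gaussian mixtures [9], [10], where each cluster has a single center.

Zhu et al. [11] argued, in a model with noisy pairwise distances, that a full likelihood method should outperform single linkage. Neighbour counts have been used to make single linkage robust in density clustering [12], and our algorithm also counts neighbours. To our knowledge, no sharp sample-size threshold was known for MMD clustering under $d_I<d_H$.

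Our results are as follows.

- **A sharp bound for SLINK (Theorem 1).** We replace (1) by a bound that holds for every $n$, has exponent $\Delta^2/(6G)$, and is small once $n$ exceeds about $(6+4\sqrt2)G\ln M/\Delta^2$.
- **A better algorithm (Theorem 2).** SLINK-CERT has the same exponent guarantee, and for small gaps it needs only about $8G\ln M/\Delta^2$ samples. It is given $K$, but not $d_I$ or $d_H$.
- **Matching lower bounds (Theorem 3).** For closely spaced clusters, no algorithm improves the constant $8$ or the exponent $\Delta^2/(6G)$ in the worst case, and SLINK does not improve on $6+4\sqrt2$.

Section II fixes the model. Section III analyzes SLINK, and Section IV presents and analyzes SLINK-CERT. Section V contains the lower bounds, and Section VI concludes. Four supporting lemmas are proved in the appendices.

## II. System Model and Preliminaries

### A. Clustering problem setup

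There are $M\ge3$ mutually independent sequences. Sequence $i$ consists of i.i.d. samples $X^{(i)}_1,\dots,X^{(i)}_n$ from $p_i$. The true clusters $P_1,\dots,P_K$ partition $\{1,\dots,M\}$, and $K\in\{2,\dots,M-1\}$ is known. We write $P(i)$ for the cluster containing $i$, and call $\{i,j\}$ a *cross pair* if $P(i)\ne P(j)$. The error probability $P_e$ is the probability that the output differs from the true partition. Throughout, $L=\ln M$.

### B. Distances between data sequences

Let $\kappa$ be a measurable positive definite kernel with $0\le\kappa\le G$, whose reproducing kernel Hilbert space is separable. The feature map $\phi(x)=\kappa(x,\cdot)$ satisfies

$$\|\phi(x)\|^2\le G,\qquad \|\phi(x)-\phi(x')\|^2\le2G.\tag{2}$$

Let $\mu_i=\mathbb E\,\phi(X^{(i)}_1)$ and $\hat\mu_i=\frac1n\sum_t\phi(X^{(i)}_t)$. The MMD and its biased estimate [13] are

$$d(i,j)=\|\mu_i-\mu_j\|,\qquad \hat d(i,j)=\|\hat\mu_i-\hat\mu_j\|.$$

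### C. Cluster distances and SLINK

As in [1], $d_H$ is the smallest distance of a cross pair. The quantity $d_I$ is the largest value of $\min_{i\in S,\,j\in P_k\setminus S}d(i,j)$ over clusters $P_k$ and nonempty proper subsets $S\subset P_k$. We always assume $\Delta=d_H-d_I>0$.

Fix a minimum spanning tree of each true cluster under the true distances, and let $\mathcal T$ be their union. We call its edges *tree edges*. There are fewer than $M$ of them. Each is a shortest edge across the cut that it defines in its cluster, so its length is at most $d_I$.

SLINK starts from singletons and repeatedly merges the two clusters that contain the closest pair under $\hat d$, until $K$ clusters remain. Let $\hat r_m$ be the least $t\ge0$ for which the graph $\{\hat d\le t\}$ has at most $m$ components. Put

$$\Gamma=\min_{\text{cross pairs}}\hat d-\max_{\text{tree edges}}\hat d.$$

We use two elementary facts.

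- **(F1)** If $\Gamma>0$, then SLINK is correct and $\hat r_{K-1}-\hat r_K\ge\Gamma$. Indeed, at any threshold between the two terms of $\Gamma$, the components are the true clusters.
- **(F2)** $|\hat r_K-d_I|\le\max_{i,j}|\hat d(i,j)-d(i,j)|$. Indeed, $\hat r_K$ equals $d_I$ when it is computed from the true distances.

## III. A Sharp Error Bound for SLINK

**Theorem 1.** *For every $n$ and every $t\ge0$,*

$$\mathbb P[\Gamma\le t]\le\exp\left\{-\frac16\Big((\Delta-t)\sqrt{n/G}-(2+\sqrt2)\sqrt{\ln M}-7\Big)_+^2\right\}.\tag{3}$$

*In particular, the error probability of SLINK is at most the right side at $t=0$.*

*Proof.* By Lemma 1 in Appendix A, $\sqrt{n/G}\,\|\hat\mu_i-\mu_i\|\le1+R_i$, where the $R_i^2$ are independent standard exponential variables. Hence

$$\Gamma\ge\Delta-\sqrt{G/n}\,(4+W),\qquad W=\max\,(R_i+R_j+R_k+R_l),$$

where the maximum runs over tree edges $\{i,j\}$ and cross pairs $\{k,l\}$.

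Represent $R_i$ as $\|g_i\|/\sqrt2$, with $g_i$ standard Gaussian in $\mathbb R^2$. A tree edge and a cross pair share at most one index, so each sum has coefficients $(1,1,1,1)$ or $(1,2,1)$. Therefore $W$ is a $\sqrt3$-Lipschitz function of $(g_i)$. Gaussian concentration [14, Ch. 5] gives $\mathbb P[W\ge\mathbb EW+x]\le e^{-x^2/6}$ for $x\ge0$.

Each $R_i+R_j$ is $1$-Lipschitz and has mean $\sqrt\pi$. The expected maximum over tree edges is thus at most $\sqrt\pi+\sqrt{2L}$. Also,

$$2\,\mathbb E\max_iR_i\le2\big(\mathbb E\max_iR_i^2\big)^{1/2}\le2\sqrt{1+L}\le2\sqrt L+1.$$

So $4+\mathbb EW\le(2+\sqrt2)\sqrt L+7$, which proves (3). The last claim follows from (F1). ∎

**Remark 1.** The exponent in (3) is $32/3$ times the one in (1). For Examples 1–3 of [1] it equals $4.0\times10^{-4}$, $1.8\times10^{-3}$ and $2.8\times10^{-2}$. The simulated slopes reported there are $9.6\times10^{-4}$, $5.5\times10^{-3}$ and $9.1\times10^{-2}$.

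## IV. Proposed Clustering Algorithm

We first explain the idea informally. In units of $\sqrt{GL/n}$, estimation errors of total squared size $s$ occur at a given pair with probability at most about $M^{-s}$. Among the tree edges, $s$ can reach $1$, which lengthens an edge by $\sqrt2$. Among the cross pairs, $s$ can reach $2$, which shortens a distance by $2$. SLINK pays for both.

However, a cross pair with $s>1$ is plausible only if each of its ends has about $M^{s-1}$ comparable partners. SLINK-CERT looks for these partners in the data and merges the pair when they are missing. This reduces the required gap from $2+\sqrt2$ to $\sqrt8$.

### A. Description of SLINK-CERT

Fix $\varepsilon\in(0,10^{-3}]$ with $1/(2\varepsilon)$ an integer.

**Candidate positions.** Use the first $n_0=\lceil\varepsilon n\rceil$ samples of sequence $i$ to form the operator

$$\hat\Sigma_i=\frac1{Gn_0}\sum_{t\le n_0}\phi(X^{(i)}_t)\otimes\phi(X^{(i)}_t).$$

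Let $V_i$ be the span of its eigenvectors with eigenvalue above $\varepsilon^2/64$, and let $\Pi_i$ be the projection onto $V_i$. The trace is at most $1$, so $\dim V_i\le64/\varepsilon^2$. Let $y_i$ be the average of $\phi$ over the remaining $n_1=n-n_0$ samples.

From here on, except in line 1 of Algorithm 1, all embeddings and distances are divided by

$$u=(1+20\varepsilon)\sqrt{GL/n_1}.$$

Let $\Lambda_i$ be an $\varepsilon$-net of the ball of radius $2$ in $V_i$, with at most $(5/\varepsilon)^{\dim V_i}$ points and depending only on the first block of samples. The *candidates* for $\mu_i$ are

$$Y_i=\{y_i+\lambda:\ \lambda\in\Lambda_i,\ \|\lambda\|\le1\}.$$

**Joins and splits.** Fix a level $d\ge0$ and a pair $\{i,j\}$. The *cost* of $(a_i,a_j)\in Y_i\times Y_j$ is $\|a_i-y_i\|^2+\|a_j-y_j\|^2$.

- A *join* is a pair of candidates $(a_i,a_j)$ with $\|a_i-a_j\|\le d$ and cost $s\le1$.
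- A *split* is a pair of candidates $(b_i,b_j)$ with $\|b_i-b_j\|\ge d+\sqrt8$. Its cost $s'$ is automatically at most $2$.

Given a join and a split, put $D_i=\|a_i-b_i\|$, $D_j=\|a_j-b_j\|$ and $T=D_i+D_j$. The triangle and Cauchy–Schwarz inequalities give

$$\sqrt8\le T\le\sqrt{2s}+\sqrt{2s'},\qquad s+s'\ge\frac{D_i^2+D_j^2}2\ge\frac{T^2}4\ge2.\tag{4}$$

In particular, $s>1/4$ and $s'\ge1$. Let $z$ be the least element of $\mathcal Z=\{\frac12,\frac12+\varepsilon,\dots,1\}$ with $z^2\ge3-s-s'$, and set

$$\rho=\sqrt8-z+\varepsilon.$$

**Facing.** Let $y,a,b$ be points, let $V$ be a subspace, and let $h(\cdot)$ denote distance to $y+V$. We say that $(y,V)$ *faces* $(a,b)$ *with slack* $\eta$ if, for $d'=d+\eta$ and $\rho'=\rho+\eta$,

$$\|a-b\|\le\rho',\quad\|a-y\|\le d'+\rho',\quad h(a)\le d',\quad h(a)+h(b)\le1.2\,d'+\rho'.\tag{5}$$

This relation depends on the parameters $d$ and $z$. If each of $y,a,b$ moves by at most $2\varepsilon$, it remains true with slack $\eta+4\varepsilon$. End $i$ of the pair is *aligned* if $(b_i,V_i)$ faces $(a_j,b_j)$ with slack $0$, and symmetrically for end $j$.

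**Tests.** An index $k$ is a *witness at end $j$* if both of the following hold:

- $(y_k,V_k)$ faces $(a_j,b_j)$ with slack $8\varepsilon$;
- fewer than $M^{1-z^2}$ indices $l$ have $y_l$ within $d+\rho+30\varepsilon$ of both $y_k$ and $b_j$.

The split is *rejected at end $j$* if at least one of the following holds.

- **(T1)** Fewer than $M^{s'-1}$ indices $k$ outside the current cluster of $j$ satisfy $\|y_k-a_j\|\le d+2+8\varepsilon$.
- **(T2)** End $i$ is aligned, and there are fewer than $M^{s'-1}$ witnesses at end $j$.

The pair $\{i,j\}$ is *certified at level $d$* if it has a join for which every split is rejected at one of the two ends.

> **Algorithm 1: SLINK-CERT**
>
> 1. Run SLINK on all $n$ samples. If $\hat r_{K-1}-\hat r_K>5\sqrt{GL/n}$, return its output.
> 2. Compute $V_i$, $y_i$ and $Y_i$. Let $\hat r$ be the value of $\hat r_K$ for the rescaled points $y_i$. Start from $M$ singleton clusters.
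> 3. Go through the nonnegative multiples $d$ of $\varepsilon$ in $[\hat r-2,\hat r+3]$ in increasing order. While two current clusters are linked by a pair certified at level $d$, merge them. Return the partition as soon as $K$ clusters remain.
> 4. If the levels are exhausted, return the output of SLINK.

### B. Analysis of SLINK-CERT

**Theorem 2.** *There is a constant $A$, depending only on $\varepsilon$, with the following property. For every kernel with $0\le\kappa\le G$ and every instance with $d_I<d_H$, SLINK-CERT has $P_e\le AM^{-\varepsilon}$ whenever*

$$n\ge\max\left\{\frac{(8+600\varepsilon)\,G}{(d_H-d_I)^2},\ A\right\}\ln M,\tag{6}$$

*with distances in their original units. Moreover, for every fixed instance, $\liminf_{n\to\infty}-\frac1n\ln P_e\ge\Delta^2/(6G)$.*

*Proof.* If $\Gamma>5\sqrt{GL/n}$, line 1 returns the true partition by (F1). So the last assertion follows from (3).

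For the first assertion, we may assume that $M$ is large in terms of $\varepsilon$, since smaller $M$ are covered by increasing $A$. The letter $Q$ denotes constants that depend only on $\varepsilon$ and may change between occurrences.

We first dispose of line 1. By Lemma 1, with probability at least $1-M^{-1/2}$, every $\|\hat\mu_i-\mu_i\|$ is at most $1.25\sqrt{GL/n}$. By (F2), every tree edge then has $\hat d\le\hat r_K+5\sqrt{GL/n}$. If line 1 returns, each true cluster therefore lies inside one output cluster. Both partitions have $K$ parts, so they are equal.

It remains to analyze lines 2 and 3. Step 1 collects the probabilistic tools. Step 2 shows that no wrong merge occurs, and Steps 3 and 4 show that all the necessary merges occur.

**Step 1: The estimation errors.** Since $n_1\ge(1-2\varepsilon)n$, condition (6) gives $\Delta\ge\sqrt8+40\varepsilon$ in the rescaled units. Let $d^*$ be the least multiple of $\varepsilon$ that is at least $d_I+4\varepsilon$. Let $\mathcal D$ be the set of nonnegative multiples of $\varepsilon$ in $[d_I-4,d^*]$. Then $|\mathcal D|\le Q$, and

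$$d_H\ge d+\sqrt8+35\varepsilon\qquad\text{for all }d\in\mathcal D.\tag{7}$$

By Lemma 2, with probability at least $1-2/M$,

$$\|(I-\Pi_i)(y_i-\mu_i)\|\le\varepsilon\qquad\text{for all }i.\tag{8}$$

For all further probability estimates we condition on the first block of samples. Then $V_i$ and the sets $Y_i^*=\mu_i+\Lambda_i$ are nonrandom, and $|Y_i^*|\le Q$.

Put $x_i=\|y_i-\mu_i\|$ and $\sigma_i=(x_i+\varepsilon)^2$. For a set $e$ of one or two indices, put $\sigma_e=\sum_{i\in e}\sigma_i$. Lemma 1 gives

$$x_i\le\varepsilon+\frac{R_i}{(1+20\varepsilon)\sqrt L}.$$

For $t\in[\frac14,2]$, the event $\sigma_e\ge t$ therefore implies

$$\sum_{i\in e}R_i^2\ge(1+20\varepsilon)^2(\sqrt t-3\varepsilon)^2L\ge(t+4\varepsilon)L.$$

Its probability is at most $(1+3L)M^{-t-4\varepsilon}\le M^{-t-3\varepsilon}$.

Now take any nonrandom weights $w_e\ge0$. Apply Markov's inequality on a grid of values of $t$ with spacing $\varepsilon$, and round $t$ down to the grid. With probability at least $1-QM^{-\varepsilon}$,

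$$\sum_{e:\,\sigma_e\ge t}w_e\le M^{-t-\varepsilon}\sum_ew_e\qquad\text{for all }t\in[\tfrac14,2].\tag{9}$$

Call an index $k$ *quiet* if $x_k\le2\varepsilon$. Indices are quiet independently, each with probability at least $1-M^{-\varepsilon^2}\ge3/4$. By Hoeffding's inequality, for a nonrandom set $S$, the following fails with probability at most $\exp(-M^{\varepsilon/2}/8)$:

$$\text{if }|S|\ge M^{\varepsilon/2},\text{ then at least half of }S\text{ is quiet.}\tag{10}$$

We will use (9) for at most $Q$ nonrandom systems of weights, and (10) for at most $QM^2$ nonrandom sets. These statements and (8) hold together with probability at least $1-QM^{-\varepsilon}$. The rest of the proof takes place on this event.

Unit weights on the indices, and then on the tree edges, give

$$\sigma_i<1\ \text{ for all }i,\qquad\sigma_e<1\ \text{ for }e\in\mathcal T,\qquad\#\{i:x_i\ge x\}<M^{1-x^2}\ \text{ for }x\in[\tfrac12,1].\tag{11}$$

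By (8), (11) and the definition of the nets, we have two approximation properties.

- There is a candidate $\mu_i'\in Y_i$ with $\|\mu_i'-\mu_i\|\le2\varepsilon$ and $\|\mu_i'-y_i\|^2\le\sigma_i$. To find it, take $\lambda\in\Lambda_i$ within $\varepsilon$ of $\Pi_i(\mu_i-y_i)$.
- The point $y_i$ and every candidate in $Y_i$ lie within $2\varepsilon$ of $Y_i^*$.

Finally, (F2) gives $|\hat r-d_I|\le2$. So $d^*$ is one of the levels in line 3, and all earlier levels belong to $\mathcal D$.

**Step 2: No cross pair is certified at a level in $\mathcal D$.** For each $j$, let $\mathcal S_j$ be the family of the sets

$$\{k\notin P(j):\ \|\mu_k-a^*\|\le d+2+4\varepsilon\},\tag{12}$$

$$\{k\notin P(j):\ (\mu_k,V_k)\text{ faces }(a^*,\mu_j)\text{ with slack }4\varepsilon\},\tag{13}$$

as $a^*\in Y_j^*$, $d\in\mathcal D$ and $z\in\mathcal Z$ vary. These sets are nonrandom, and $|\mathcal S_j|\le Q$.

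For every $j$, every $S\in\mathcal S_j$ and every $i\in S$, add weight $1/|S|$ to the pair $\{i,j\}$. The total weight is at most $QM$. If $i\in S\in\mathcal S_j$ and $\sigma_i+\sigma_j\ge1$, then (9) gives $|S|\ge M^{\sigma_i+\sigma_j-1+\varepsilon}/Q$. By (10), in this case

$$S\text{ contains at least }M^{\sigma_i+\sigma_j-1}\text{ quiet indices.}\tag{14}$$

Suppose that the current partition refines the true one. Let $d\in\mathcal D$, and let $(a_i,a_j)$ be any join of a cross pair $\{i,j\}$. By (7), $(b_i,b_j)=(\mu_i',\mu_j')$ is a split. Its cost satisfies $1\le s'\le\sigma_i+\sigma_j$ by (4). We show that it is not rejected at end $j$; the other end is symmetric. Choose $a^*\in Y_j^*$ within $2\varepsilon$ of $a_j$.

*Test (T1).* Since $\|b_i-a_j\|\le D_i+d\le d+2$, the index $i$ belongs to the set (12). Every quiet member $k$ of that set is outside the current cluster of $j$ and satisfies $\|y_k-a_j\|\le d+2+8\varepsilon$. By (14), (T1) does not hold.

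*Test (T2).* Suppose end $i$ is aligned. Then $i$ belongs to the set (13). For a quiet member $k$ of that set, $(y_k,V_k)$ faces $(a_j,b_j)$ with slack $8\varepsilon$.

Let $y_l$ be within $d+\rho+30\varepsilon$ of both $y_k$ and $b_j$. Then it is within $d+\rho+32\varepsilon$ of both $\mu_k$ and $\mu_j$. As $P(k)\ne P(j)$, the point $\mu_l$ is at distance at least $d_H$ from one of these. By (7),

$$x_l\ge d_H-d-\rho-32\varepsilon\ge z.$$

By (11), there are fewer than $M^{1-z^2}$ such indices $l$. So $k$ is a witness, and by (14), (T2) does not hold.

Thus the pair is not certified. By induction, the current partition refines the true one at all levels up to and including $d^*$.

**Step 3: Tree edges have few witnesses.** From now on $d=d^*$. Root each tree of $\mathcal T$ at its least index. Following the heavy-path decomposition [15], each non-leaf vertex selects one child with a largest subtree. The edge to that child is *heavy*, and all other edges are *light*. A vertex *owns* the edge to its parent and the heavy edge to its selected child. Thus it owns at most two edges.

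For a tree edge $e=\{i,j\}$, the pair $(a_i,a_j)=(\mu_i',\mu_j')$ is a join of cost $s\le\sigma_e<1$. We always use this join.

*Claim. If $j$ owns $e$, then every split for which end $i$ is aligned is rejected at end $j$.*

Fix $z\in\mathcal Z$ and put $N=2M^{1-z^2+\varepsilon/2}$. For points $y^*,b^*\in\bigcup_kY_k^*$, define the nonrandom set

$$B(y^*,b^*)=\{l:\ \mu_l\text{ is within }d+\rho+25\varepsilon\text{ of both }y^*\text{ and }b^*\}.$$

For an index $k$ and a point $y^*\in Y_k^*$, let $J(k,y^*)$ be the set of indices $j$ for which some $b_j^*\in Y_j^*$ satisfies

$$(y^*,V_k)\text{ faces }(\mu_j,b_j^*)\text{ with slack }12\varepsilon,\qquad|B(y^*,b_j^*)|<N.$$

We bound the size of $J=J(k,y^*)$. Fix one such $b_j^*$ for each $j\in J$. For distinct $j,l\in J$, draw an arc $j\to l$ if $\|b_j^*-\mu_l\|\le d+\rho+25\varepsilon$. By (5), every $l\in J$ has $\|\mu_l-y^*\|\le d+\rho+24\varepsilon$. So an arc $j\to l$ implies $l\in B(y^*,b_j^*)$, and all out-degrees are below $N$.

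The underlying undirected graph has average degree at most $2N$. By Turán's theorem, it has an independent set of size at least $|J|/(2N+1)$. On the other hand, Lemma 4 in Appendix B shows that any $Q$ vertices span an arc. Hence $|J|\le QN$.

Let $m_j(z)$ be the number of indices $k$ such that $j\in J(k,y^*)$ for some $y^*\in Y_k^*$. These numbers are nonrandom, and $\sum_jm_j(z)\le QMN$. Give each tree edge the sum of $m_j(z)$ over its owners $j$. The total weight is at most $QM^{2-z^2+\varepsilon/2}$. By (9), for each $z\in\mathcal Z$,

$$m_j(z)<M^{2-z^2-\sigma_e}\qquad\text{whenever }j\text{ owns }e\text{ and }\sigma_e\ge\tfrac14.\tag{15}$$

Now take a split of $e$, with its value of $z$, and a witness $k$ at end $j$. Choose $y^*\in Y_k^*$ within $2\varepsilon$ of $y_k$, and $b^*\in Y_j^*$ within $2\varepsilon$ of $b_j$. Then $(y^*,V_k)$ faces $(\mu_j,b^*)$ with slack $12\varepsilon$.

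If $|B(y^*,b^*)|\ge N$, then by (10) this set has at least $M^{1-z^2}$ quiet members $l$. Each has $y_l$ within $d+\rho+29\varepsilon$ of both $y_k$ and $b_j$, which is impossible because $k$ is a witness. Therefore $j\in J(k,y^*)$.

So the number of witnesses is at most $m_j(z)$. Since $\sigma_e\ge s>1/4$, (15) and the definition of $z$ give

$$m_j(z)<M^{2-z^2-s}\le M^{s'-1}.$$

If end $i$ is aligned, (T2) holds. This proves the claim.

**Step 4: Every true cluster is completed by level $d^*$.** Suppose that the merging at level $d^*$ ends with more than $K$ clusters. Let $F$ be the nonempty set of tree edges whose ends lie in different current clusters. No edge of $F$ is certified, so each has a split that is rejected at neither end.

Consider $e=\{i,j\}\in F$, with $j$ the parent, and fix such a split. The child $i$ owns $e$, so by the claim end $j$ is not aligned. Lemma 3 in Appendix B then shows that end $i$ is aligned and that

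$$\sigma_e\ge s\ge0.64,\qquad s'\ge1.46.\tag{16}$$

By the claim again, $j$ does not own $e$. Hence every edge of $F$ is light.

Let $U_e$ be the set of vertices below a tree edge $e$. Moving up a light edge at least doubles the size of the subtree, so each vertex lies below at most $\log_2M$ light edges. The weights $|U_e|$ on the light edges therefore sum to at most $M\log_2M$. By (9) and (16), the set $U=\bigcup_{e\in F}U_e$ has at most $M^{0.36}$ elements.

Choose $e=\{i,j\}\in F$ with no edge of $F$ between its parent end $j$ and the root. The current cluster of $j$ then contains $P(j)\setminus U$. Consider an index $k$ counted by (T1) at end $j$.

- If $k\in P(j)$, then $k\in U$.
- If $k\notin P(j)$, then $x_k\ge d_H-d-2-10\varepsilon>0.8$ by (7). By (11), there are fewer than $M^{0.36}$ such indices.

The count is at most $2M^{0.36}<M^{0.46}\le M^{s'-1}$. So (T1) rejects the split, a contradiction.

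The algorithm therefore reaches $K$ clusters at a level no larger than $d^*$. By Step 2, they are the true clusters. ∎

### C. Complexity of SLINK-CERT

All vectors lie in the span of the observed features. The required distances can be computed in polynomial time from the $Mn\times Mn$ kernel matrix and $M$ eigendecompositions.

A pair has at most $Q$ joins and splits, and each test takes $O(M^2)$ comparisons. There are at most $M+Q$ passes over the pairs, so line 3 takes $O(QM^5)$ comparisons. Here $Q=\exp(O(\varepsilon^{-2}\ln(1/\varepsilon)))$. The running time is polynomial for fixed $\varepsilon$, but the constants are far too large for practical use.

## V. Lower Bounds

We return to the original units and impose a condition on the kernel.

**Assumption 1.** For every $m$ there are $m$ points whose kernel matrix is arbitrarily close to $G$ times the identity.

The Gaussian kernel used in [1] and the Laplace kernel satisfy this assumption: take points that are far apart.

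For $0\le\alpha<\beta$, let $\mathcal I$ be the class of instances with $M$ sequences, $K$ clusters, $d_I\le\alpha$ and $d_H\ge\beta$. In this section $\Delta=\beta-\alpha$. The ratio $\alpha/\beta$ is unrestricted.

**Theorem 3.** *Suppose Assumption 1 holds and $\beta\to0$. In (a) and (b), suppose also that $M\to\infty$, that $\min\{K,M-K\}=M^{1-o(1)}$, and that $n=\lfloor cG\ln M/\Delta^2\rfloor$ for a fixed $c>0$.*

*(a) If $c<8$, the worst-case error probability over $\mathcal I$ tends to $1$ for every algorithm.*

*(b) If $c<6+4\sqrt2$, the worst-case error probability of SLINK over $\mathcal I$ tends to $1$.*

*(c) For fixed $3\le K<M$, every algorithm satisfies*

$$\limsup_{n\to\infty}-\frac1n\ln\sup_{\mathcal I}P_e\le(1+o(1))\frac{\Delta^2}{6G}.$$

*Proof.* All distributions below are supported on finitely many points, which we call atoms. Put $\zeta=\beta\Delta/\sqrt G=o(\Delta)$. By Assumption 1, we can choose the atoms so that the MMD between any two probability vectors on them is within $\zeta$ of $\sqrt G$ times their Euclidean distance. This applies to empirical distributions too. Set

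$$\bar\alpha=\frac\alpha{\sqrt{2G}},\qquad\bar\beta=\frac{\beta+\zeta}{\sqrt{2G}},\qquad\tau=\bar\beta-\bar\alpha=(1+o(1))\frac\Delta{\sqrt{2G}}.$$

In each construction, the unused sequences are point masses at further atoms, arranged to bring the number of clusters to $K$.

We use Kolmogorov's lower exponential bound [16, Thm. 5.2.2] in the following form. Let $Z$ be a sum of independent centered variables, each bounded in absolute value by $C$, and let $v=\operatorname{Var}Z$. If $x\to\infty$ and $xC/\sqrt v\to0$, then

$$\mathbb P[Z>x\sqrt v]\ge e^{-(1+o(1))x^2/2}.\tag{17}$$

In every application below, $x\asymp\sqrt L$ and $xC/\sqrt v=O(\sqrt{L/n})\to0$.

*(a)* Let $m=\lfloor\min\{K-1,M-K\}/3\rfloor=M^{1-o(1)}$. Take atoms $v_+,v_-,v_1,\dots,v_{2m}$. Let $p_{g,t}$ put mass $\bar\beta$ on $v_g$ and mass $(1-\bar\beta\pm t)/2$ on $v_\pm$.

Form $2m$ pairs of sequences, where pair $g$ has distributions $p_{g,t}$ and $p_{g,-t}$. A *close* pair has $t=\bar\alpha$ and forms one cluster. A *far* pair has $t=\bar\beta$ and forms two clusters. By (2), a close pair is at distance at most $\alpha$. The members of a far pair, and members of different pairs, are at distance at least $\beta$. Choose the set of far pairs uniformly among the subsets of size $m$. Every resulting instance belongs to $\mathcal I$.

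Let $\ell_g$ be the log-likelihood ratio of far against close for pair $g$. The Bayes rule declares the $m$ pairs with the largest $\ell_g$ to be far. Each of the $2n$ terms of $\ell_g$ is either $0$ or

$$\ln\left(1\pm\frac\tau{1-\bar\beta\pm\bar\alpha}\right).$$

A second-order expansion shows that $\ell_g$ has mean $-(1+o(1))n\tau^2$ for a close pair and $(1+o(1))n\tau^2$ for a far pair. In both cases its variance is $(2+o(1))n\tau^2$. By (17), $\ell_g$ has the sign opposite to its mean with probability at least

$$e^{-(1+o(1))n\tau^2/4}=M^{-c/8+o(1)}.$$

The pairs are independent given the instance. For $c<8$, with probability tending to $1$, some close pair has $\ell_g>0$ and some far pair has $\ell_g<0$. The Bayes rule then errs, and no algorithm has a smaller average error.

*(b)* By (a), we may assume $c\ge8$. Put $u_0=\sqrt{GL/n}$, so that $\Delta=(\sqrt c+o(1))u_0$. Fix $\gamma\in(0,0.1)$ with $\sqrt c<(1-\gamma)(2+\sqrt2)$.

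Use $m$ close pairs as in (a). Add two clusters of $m$ identically distributed sequences each. These are Bernoulli on two new atoms, with parameters $(1+\bar\beta)/2$ and $(1-\bar\beta)/2$ respectively. The instance belongs to $\mathcal I$.

For a close pair, project the difference of the empirical probability vectors on the unit vector $(\delta_{v_+}-\delta_{v_-})/\sqrt2$, and multiply by $\sqrt G$. The result has mean $\alpha$ and variance $(1+o(1))G/n$. By (17), with probability tending to $1$, some close pair has

$$\hat d\ge\alpha+(1-\gamma)\sqrt2\,u_0-\zeta.$$

For a Bernoulli sequence, $\sqrt{2G}$ times the empirical frequency has variance $(1+o(1))G/(2n)$. By (17), with probability tending to $1$, each large cluster has a member for which this quantity moves by at least $(1-\gamma)u_0$ toward the other cluster. By Hoeffding's inequality, with probability tending to $1$, no member moves by more than $1.1u_0<\beta/2$. So some cross pair has

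$$\hat d\le\beta-2(1-\gamma)u_0+2\zeta.$$

By the choice of $\gamma$, this cross pair is eventually closer than the close pair found above. SLINK cannot form that two-point cluster without first joining the cross pair, so it errs.

*(c)* Take three Bernoulli sequences with parameters $\frac12+h_i$ or $\frac12+h_i'$, where

$$h=(-\bar\alpha,0,\bar\beta)-\tfrac\tau3(1,1,1),\qquad h'=(-\bar\beta,0,\bar\alpha)+\tfrac\tau3(1,1,1).$$

Both instances belong to $\mathcal I$. The first groups sequences 1 and 2, and the second groups sequences 2 and 3.

By Chernoff's theorem [17], the best exponent of the larger error probability in testing two laws $p,p'$ is $\max_{0\le\lambda\le1}-\ln\sum p^\lambda p'^{\,1-\lambda}$. Here $h-h'=\frac\tau3(1,-2,1)$ and all parameters tend to $\frac12$. The exponent is therefore

$$(1+o(1))\max_\lambda2\lambda(1-\lambda)\|h-h'\|^2=(1+o(1))\frac{\tau^2}3=(1+o(1))\frac{\Delta^2}{6G}.\qquad∎$$

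Fix a target error probability $\delta\in(0,1)$. Let $n^*$ be the least sample size from which onward some algorithm has $P_e\le\delta$ on all of $\mathcal I$. Define $n^*_{\rm SLINK}$ in the same way for SLINK.

**Corollary 1.** *Under Assumption 1, as $\beta\to0$ and $M\to\infty$ with $\min\{K,M-K\}=M^{1-o(1)}$,*

$$n^*=(8+o(1))\frac{G\ln M}{\Delta^2},\qquad n^*_{\rm SLINK}=(6+4\sqrt2+o(1))\frac{G\ln M}{\Delta^2}.$$

*Proof.* The lower bounds are Theorem 3(a) and (b). The upper bound for SLINK follows from Theorem 1. The upper bound for $n^*$ follows from Theorem 2 with $\varepsilon$ arbitrarily small, since $\Delta\to0$ makes $8G/\Delta^2$ exceed $A$. ∎

**Remark 2.** Sequential sampling does not lower the constant $8$. Suppose a rule observes all sequences up to a stopping time $N$ and has $P_e\le\delta$ on $\mathcal I$. Take $c<8$ and $n$ as in Theorem 3. Under the prior used in part (a), the probability of stopping by time $n$ with the correct answer tends to $0$. So $\mathbb P[N>n]\ge1-\delta-o(1)$. Letting $c$ approach $8$, some instance has $\mathbb E[N]\ge(1-\delta-o(1))\,8G\ln M/\Delta^2$.

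## VI. Conclusions

For many closely spaced clusters satisfying $d_I<d_H$, the minimax number of samples per sequence is asymptotically $8G\ln M/(d_H-d_I)^2$. SLINK-CERT approaches this value in polynomial time, while SLINK needs about $1.46$ times as many samples. For a fixed number of sequences, both algorithms achieve the exponent $(d_H-d_I)^2/(6G)$, which is optimal in the worst case as $d_H\to0$.

These results are worst-case statements, and the advantage of SLINK-CERT is asymptotic. We have not run simulations, and a practical algorithm with the same threshold would be valuable. Our lower bound on the sample size uses a growing number of clusters, so the exact constant for fixed $K$ remains open. The analysis of SLINK-CERT also relies on Hilbert space geometry and does not cover the Kolmogorov–Smirnov distance.

## Appendix A: Concentration of the Empirical Embeddings

The first lemma restates the standard bounded-differences estimate for mean embeddings [13], [18] as a coupling.

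**Lemma 1.** *On a possibly enlarged probability space, there are independent $R_i\ge0$ with $\mathbb P[R_i\ge x]=e^{-x^2}$ for $x\ge0$, such that $\sqrt{n/G}\,\|\hat\mu_i-\mu_i\|\le1+R_i$ for all $i$.*

*Proof.* Let $Z_i=\sqrt{n/G}\,\|\hat\mu_i-\mu_i\|$. By (2), $\mathbb EZ_i^2\le1$, and changing one sample changes $Z_i$ by at most $\sqrt{2/n}$. McDiarmid's inequality gives $\mathbb P[Z_i\ge1+x]\le e^{-x^2}$. Apply the quantile coupling independently for each $i$. ∎

**Lemma 2.** *If $M$ and $n/L$ are large enough in terms of $\varepsilon$, then (8) holds with probability at least $1-2/M$.*

*Proof.* Work in the original units and normalize $G=1$. Let $\Sigma_i=\mathbb E\hat\Sigma_i$. Apply Lemma 1 to the kernel $\kappa^2$, whose feature map is $\phi\otimes\phi$. With probability at least $1-M^{-2}$,

$$\|\hat\Sigma_i-\Sigma_i\|_{\rm HS}\le\frac{1+\sqrt{2L}}{\sqrt{n_0}}\le\frac{\varepsilon^2}{64}.$$

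Condition on such a first block. Every $f$ in the unit ball $\mathcal F$ of $V_i^\perp$ then satisfies $|f|\le1$ and $\mathbb E_{p_i}f^2\le\varepsilon^2/32$.

We use Talagrand's inequality in the form of [19, Thm. 2.1]. Consider a class of functions with values in $[-1,1]$, variances at most $v$, and expected Rademacher average $\mathcal R$ on $n_1$ samples. With probability at least $1-e^{-x}$, the supremum of the true mean minus the empirical mean is at most

$$4\mathcal R+\sqrt{2vx/n_1}+\frac{8x}{3n_1}.$$

For $\mathcal F$, this supremum is $\|(I-\Pi_i)(y_i-\mu_i)\|$, and $\mathcal R\le1/\sqrt{n_1}$. With $x=2L$, the bound becomes

$$\sqrt{\frac L{n_1}}\left(\frac4{\sqrt L}+\frac\varepsilon{\sqrt8}+\frac{16}3\sqrt{\frac L{n_1}}\right)\le\varepsilon u.$$

A union bound over $i$ completes the proof. ∎

## Appendix B: Geometry of Joins and Splits

**Lemma 3.** *For any join and any split of a pair, at least one end is aligned. If one end is not aligned, then $s\ge0.64$ and $s'\ge1.46$.*

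*Proof.* We first show that

$$\rho\ge\max\{D_i,\ D_j,\ 0.6\,T\}.\tag{18}$$

Put $z_0=\sqrt{3-s-s'}$, so that $\rho\ge\min\{\sqrt8-\frac12,\sqrt8-z_0\}$. Since $D_i,D_j\le2$ and $T\le2+\sqrt2$, the right side of (18) is below $\sqrt8-\frac12$.

Write $D_i=\sqrt2+t$. By (4), $D_j\ge\sqrt2-t\ge0$, and hence $z_0^2\le1-t^2$. Therefore

$$D_i+z_0\le\sqrt2+t+\sqrt{1-t^2}\le\sqrt8.$$

The same holds for $D_j$. By (4) and Cauchy–Schwarz,

$$0.6\,T+z_0\le1.2\cdot\frac T2+\sqrt{3-\frac{T^2}4}\le\sqrt{2.44\cdot3}<\sqrt8.$$

This proves (18).

Let $v=a_j-a_i$, $w=b_j-b_i$ and $\theta=(v+w)/(\|v\|+\|w\|)$. Then $\|\theta\|\le1$. Since $a_i-b_i\in V_i$ and $a_j-b_j\in V_j$,

$$\sqrt8\le\|w\|-\|v\|=\langle\theta,w-v\rangle\le\|\Pi_i\theta\|D_i+\|\Pi_j\theta\|D_j.\tag{19}$$

Suppose end $i$ is not aligned. The distances from $a_j$ and $b_j$ to $b_i+V_i$ are $\|(I-\Pi_i)v\|$ and $\|(I-\Pi_i)w\|$. The first three conditions in (5) hold by (18) and $\|v\|\le d$. So the fourth fails, and

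$$\|(I-\Pi_i)v\|+\|(I-\Pi_i)w\|>1.2\,d+\rho\ge0.6\,(2d+T)\ge0.6\,(\|v\|+\|w\|).$$

The triangle inequality in $\mathbb R^2$ gives

$$\big(\|\Pi_iv\|+\|\Pi_iw\|\big)^2+\big(\|(I-\Pi_i)v\|+\|(I-\Pi_i)w\|\big)^2\le(\|v\|+\|w\|)^2.$$

Hence $\|\Pi_i\theta\|\le0.8$.

If neither end were aligned, (19) would give $\sqrt8\le0.8(2+\sqrt2)<2.74$, which is false. If end $i$ is not aligned, then (19) and Cauchy–Schwarz give

$$\sqrt8\le0.8D_i+D_j\le\sqrt{1.64\,s}+\min\{1.8,\sqrt{1.64\,s'}\}.$$

Here $1.8$ appears because each candidate is within distance $1$ of its observed point. Using $s\le1$ for the second bound, we get

$$s\ge\frac{(\sqrt8-1.8)^2}{1.64}>0.64,\qquad s'\ge\left(\sqrt{8/1.64}-1\right)^2>1.46.\qquad∎$$

**Lemma 4.** *There is an integer $q$, depending only on $\varepsilon$, with the following property. Let $\dim V\le64/\varepsilon^2$, $d'\ge0$ and $1\le\rho'\le3$. If pairs $(a_1,b_1),\dots,(a_q,b_q)$ satisfy (5) for the same $(y,V)$, then there are $l\ne l'$ with*

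$$\|b_l-a_{l'}\|\le d'+\rho'+\varepsilon.$$

*Proof.* Translate so that $y=0$. All the points then have norm at most $6(d'+1)$. Divide the ball of this radius in $V$ into cells of diameter at most $\varepsilon(d'+1)$. The number of cells can be bounded in terms of $\varepsilon$ alone.

Let $m=\lceil6/\varepsilon\rceil+1$. If $q$ is large enough, the pigeonhole principle gives $m$ pairs with the following properties:

- the projections of the $a_l$ on $V$ lie in one cell;
- the projections of the $b_l$ on $V$ lie in one cell;
- $h(a_l)\in[p-0.01d',p]$ for a common $p\in[0,d']$.

By (5), these pairs satisfy $h(b_l)\le1.21d'+\rho'-p$.

Write $\operatorname{avg}$ for the average over ordered pairs $l\ne l'$ among these $m$ indices. Expanding the squares gives

$$\operatorname{avg}\|b_l-a_{l'}\|^2=\operatorname{avg}\|b_l-a_l\|^2+\operatorname{avg}\langle a_l-a_{l'},\,b_l-b_{l'}\rangle.$$

The first term is at most $\rho'^2$. In the second, the components in $V$ contribute at most $\varepsilon^2(d'+1)^2\le0.2d'^2+\varepsilon$.

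The components orthogonal to $V$ contribute $2m/(m-1)$ times the average inner product of the centered vectors $a_l^\perp-\bar a^\perp$ and $b_l^\perp-\bar b^\perp$. By Cauchy–Schwarz, this contribution is at most

$$\frac{2m}{m-1}\,p\,(1.21d'+\rho'-p)\le\Big(1+\frac\varepsilon6\Big)\big(0.74d'^2+2d'\rho'\big)\le0.8d'^2+2d'\rho'+\varepsilon d'.$$

Altogether,

$$\operatorname{avg}\|b_l-a_{l'}\|^2\le(d'+\rho')^2+\varepsilon(d'+1)\le(d'+\rho'+\varepsilon)^2.$$

Some ordered pair is at most the average. ∎
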